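# CONSISTENT APPROXIMATIONS OF OPTIMAL ORDER FOR THE DESIGN OF BEAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kirjner Neto and Polak studied the optimal design of cantilever and fixed Euler-Bernoulli beams with bounded depth and slope, subject to continuum constraints. They showed that accumulation points of stationary points of a finite difference approximation are stationary, using estimates of order $1/2$ in the mesh size $\Delta$. We analyze a trapezoidal approximation with piecewise affine designs, in which the load is integrated exactly, its jumps are nodes, and the constraints are relaxed by $O(\Delta^2)$. Under their assumptions, the optimality function of the original problem is $O(\Delta^{3/2})$ at every discrete stationary point. It is $O(\Delta^2)$ under a transversality condition which stress and deflection constraints satisfy automatically. No Slater-type or second order condition is needed. Both exponents are optimal in the worst case over bounded sets of data: $2$ for every fixed design space of dimension $O(1/\Delta)$, and $3/2$ for every method that samples the constraints at prescribed points in the cells of a uniform mesh. We also bound the number of iterations of a diagonalized algorithm.

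**Key Words:** optimal design, consistent approximations, optimality functions, order of convergence, lower bounds.

**AMS subject classification.** primary 49Q10; secondary 49M25, 65K10

## 1. INTRODUCTION

A nonlinear programming code applied to a discretized design problem returns an approximately stationary point. Such a point is useful only if it is also nearly stationary for the original problem. The theory of consistent approximations [10, 11] expresses this requirement through *optimality functions*, which are nonpositive functions that vanish at stationary points.

In [7], Kirjner Neto and Polak applied this theory to cantilever and fixed beams. Their main results (Corollaries 3.13 and 4.7, and Theorem 5.4) imply that accumulation points of discrete stationary points are stationary. Their approximations use Euler's method and relax the constraints by $\Delta^{1/2}$. As we show in Section 6, the resulting order is no better than $1/2$, and no smaller relaxation raises it above $1$.

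Later work has developed in several directions. Runge-Kutta methods for optimal control were shown to be consistent in [14]. The stationarity of limits in nonsmooth semi-infinite programming is studied in [1]. Rates for the distance between solutions are known under coercivity or growth conditions, both in optimal control [5, 6] and in semi-infinite programming with finitely many variables [15]. Rates for the residuals of optimality conditions were obtained by Royset [13] for finite dimensional composite problems, and by Li and Milz [8] in Hilbert space. The latter work is the closest to ours. It bounds criticality measures, including the gap function, for the sum of a smooth function and a convex function, without second order conditions. However, it does not cover nonconvex constraints. Moreover, its bounds are linear in the $L_2$ approximation errors of the gradient and of the constraint set, and for Lipschitz functions these errors are of first order.

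In this paper, we determine the best worst-case order for the problems of [7]. Let $\theta$ be the optimality function of [7], let $\theta_N$ be that of our approximating problem, and let the relaxation be $O(\Delta^2)$. We prove that, at every admissible discrete design,

$$|\theta-\theta_N|\le C\big(\Delta^{3/2}+\Delta|\theta_N|^{1/3}\big).$$

Suppose that each constraint either does not involve the local depth, or has a nonzero derivative with respect to it wherever the constraint is active or violated. Then

$$|\theta-\theta_N|\le C\big(\Delta^{2}+\Delta|\theta_N|^{1/2}\big).$$

If, in addition, the data have one more derivative, then even the gap function is $O(\Delta^2)$ at discrete stationary points. All of these estimates apply to weight minimization under stress and deflection constraints.

The main obstacle is that admissible designs are only Lipschitz continuous, so they can be approximated uniformly only to first order. We therefore replace interpolation by local averaging. Averaging operators that preserve bounds are known [2, 3], and their second order accuracy in negative norms was used in optimal control in [4]. We show that a suitable operator of this type also preserves the slope bound and, up to terms that can be absorbed, the linearized continuum constraints.

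Section 2 collects definitions. Sections 3 and 4 prove the estimates for cantilever and fixed beams, respectively. Section 5 treats a diagonalized algorithm, Section 6 contains the lower bounds, and Section 7 concludes. Two technical lemmas are proved in the Appendix.

## 2. CONSISTENT APPROXIMATIONS

Let $H$ be a compact metric space with closed subsets $H_N$, and let $f,\psi,f_N,\psi_N$ be continuous. Consider the problems

$$\mathbf P:\ \min\{f(h)\mid h\in H,\ \psi(h)\le0\},\qquad \mathbf P_N:\ \min\{f_N(h)\mid h\in H_N,\ \psi_N(h)\le 0\}.$$

The first two definitions are from [10].

**Definition 2.1.** The $\mathbf P_N$ *epiconverge* to $\mathbf P$ if the following hold.

(a) Every feasible $h$ is the limit of points $h_N$, feasible for $\mathbf P_N$ for large $N$, with $\limsup f_N(h_N)\le f(h)$.

(b) Whenever points $h_N$, feasible for $\mathbf P_N$, converge to $h$ along a subsequence, $h$ is feasible and $\liminf f_N(h_N)\ge f(h)$ along that subsequence. $\square$

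**Definition 2.2.** An *optimality function* for $\mathbf P$ is an upper semicontinuous function $\theta:H\to(-\infty,0]$ that vanishes at local minimizers. Its zeros are called *stationary*. The pairs $(\mathbf P_N,\theta_N)$ are *weakly consistent approximations* to $(\mathbf P,\theta)$ if the $\mathbf P_N$ epiconverge to $\mathbf P$ and $\limsup\theta_N(h_N)\le\theta(h)$ whenever $h_N\in H_N$ and $h_N\to h$ along a subsequence. $\square$

**Definition 2.3.** Weakly consistent approximations with mesh size $\Delta=\Delta(N)$ have *order* $p$ if $|\theta(h)|\le C\Delta^p$ at every zero $h$ of $\theta_N$, with $C$ independent of $N$ and $h$. $\square$

We will use the following elementary fact.

**Lemma 2.4.** Let $\sigma\in(0,1)$ and $t,t',\varepsilon,\Delta\ge0$. If $|t-t'|\le C(\varepsilon+\Delta\max\{t,t'\}^\sigma)$, then

$$|t-t'|\le C'\big(\varepsilon+\Delta^{1/(1-\sigma)}+\Delta t^\sigma\big),$$

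where $C'$ depends only on $C$ and $\sigma$.

*Proof.* We have $\max\{t,t'\}^\sigma\le t^\sigma+|t-t'|^\sigma$. By Young's inequality, $C\Delta|t-t'|^\sigma\le\frac12|t-t'|+C''\Delta^{1/(1-\sigma)}$. $\square$

## 3. OPTIMAL DESIGN OF A CANTILEVER BEAM

The beam has length $L$, modulus of elasticity $E_0$, and a rectangular cross section of width $b_0$. Given $0<\alpha<\beta$ and $\gamma\ge0$, its depth is chosen from the compact convex set

$$H_{ad}\triangleq\{h\in C[0,L]\mid \alpha\le h\le\beta,\ |h(x)-h(x')|\le\gamma|x-x'|\ \text{for all }x,x'\}.\tag{3.1a}$$

The load density is $m-Kh$, with $K\ge0$. Write $Iu(x)\triangleq\int_0^xu$ and $Ju(x)\triangleq\int_x^Lu$. The shear force, bending moment and deflection are

$$V=J(m-Kh),\qquad M=JV,\qquad y=\frac{12}{E_0b_0}\,II(M/h^3).\tag{3.1b}$$

We call $s(h,\cdot)\triangleq(V,M,y)$ the *state*. Given functions $\tilde\phi^j(\eta,s,x)$, $0\le j\le q$, and $r^j(x)>0$, $1\le j\le q$, let $G^0\triangleq\tilde\phi^0$ and $G^j\triangleq\tilde\phi^j-r^j$. Define

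$$\phi^j(h,x)\triangleq G^j(h(x),s(h,x),x),\qquad f(h)\triangleq\int_0^L\phi^0(h,x)\,dx,\qquad \psi(h)\triangleq\max_{j\ge1,\ x}\phi^j(h,x).\tag{3.1c}$$

The problem $\mathbf P$ is to minimize $f$ over $H_{ad}$ subject to $\psi\le0$. Our standing hypotheses are those of [7].

**Assumption 3.1.**

(a) Finitely many *breakpoints*, including $0$ and $L$, divide $[0,L]$ into *segments*, and $m$ is Lipschitz continuous in the interior of each segment.

(b) The $\tilde\phi^j$ and $r^j$ are of class $C^{1,1}$, that is, they have first derivatives that are Lipschitz continuous on bounded sets.

(c) $\mathbf P$ has a feasible point. $\square$

Constants denoted by $C$ or $c$, or implied by $O(\cdot)$, are positive and depend only on the following:

- $L,\alpha,\beta,\gamma,K,E_0b_0$, and the parameter $\omega$ introduced below;
- the number of breakpoints, and bounds for $m$ and its Lipschitz constants on the segments;
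- $C^{1,1}$ bounds for the $G^j$ on bounded sets.

In particular, they do not depend on the mesh, the designs, or the positions of the breakpoints.

A direction $d$ is *admissible* at $h\in H_{ad}$ if $h+d\in H_{ad}$. Such a $d$ is bounded by $\beta$ and has Lipschitz constant $2\gamma$. Hence $|d|\ge\frac12\|d\|_\infty$ on an interval of length at least $c\|d\|_\infty$, and (compare [5])

$$\|d\|_\infty\le C\|d\|_2^{2/3}.\tag{3.2}$$

We now construct the approximating problems. Let $\Delta\triangleq L/N$, and divide each segment, of length $l$ say, into $\lceil l/\Delta\rceil$ equal cells. Let $x_k$ be the nodes and $P_k$ the associated hat functions. Let $H_{ad,N}$ consist of those $h\in H_{ad}$ that are affine on each cell. If the breakpoints are multiples of $\Delta$, this is the design set of [7].

Let $I_N,J_N$ be the composite trapezoidal versions of $I,J$, acting on nodal values. For $h\in H_{ad,N}$, define $s_N=(V_N,M_N,y_N)$ at the nodes by

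$$V_N=Jm-KJ_Nh,\qquad M_N=J_NV_N,\qquad y_N=\frac{12}{E_0b_0}\,I_NI_N(M_N/h^3).\tag{3.3a}$$

The nodal values of $Jm$ do not depend on the design, and we assume that they are known exactly. Given a relaxation $\varepsilon_N\in[0,1]$, set

$$\phi_N^0(h,x_k)\triangleq G^0(h(x_k),s_N(h,x_k),x_k),\qquad \phi_N^j(h,x_k)\triangleq G^j(h(x_k),s_N(h,x_k),x_k)-\varepsilon_N,\quad j\ge1,\tag{3.3b}$$

$$f_N(h)\triangleq (I_N\phi^0_N)(L),\qquad \psi_N(h)\triangleq\max_{j\ge1,\ k}\phi^j_N(h,x_k).\tag{3.3c}$$

The problem $\mathbf P_N$ is to minimize $f_N$ over $H_{ad,N}$ subject to $\psi_N\le0$. A direction $d$ is admissible for $\mathbf P_N$ at $h$ if $h+d\in H_{ad,N}$.

Next we define the averaging operator. If $x_k$ is a breakpoint, let $\nu_k$ be the unit mass at $x_k$. Otherwise, let $\nu_k$ be the probability measure with density proportional to $P_k$. In both cases, $\nu_k$ has barycenter $x_k$ and is supported in one closed segment. Set

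$$\Pi_Nh\triangleq\sum_k\Big(\int h\,d\nu_k\Big)P_k.\tag{3.4}$$

The next two lemmas are proved in the Appendix. We write $Ds(h,x;d)$ for the derivative of $s(h,x)$ in the direction $d$, and similarly for $s_N$.

**Lemma 3.2.** Let $h\in H_{ad}$.

(a) $\Pi_Nh\in H_{ad,N}$ and $\|\Pi_Nh-h\|_\infty\le2\gamma\Delta$.

(b) For every Lipschitz continuous $w$, $\ \|I(w(\Pi_Nh-h))\|_\infty\le C\Delta^2(\|w\|_\infty+\|w'\|_\infty)$. $\square$

**Lemma 3.3.** Let $h,h'\in H_{ad}$ and $d=h'-h$.

(a) The functions $s(h,\cdot)$ and $Ds(h,\cdot\,;d)$ are continuous, and their $C^{1,1}$ norms on each segment are at most $C$.

(b) $\|Ds(h,\cdot\,;d)\|_\infty\le C\|d\|_2$ and $\|s(h',\cdot)-s(h,\cdot)-Ds(h,\cdot\,;d)\|_\infty\le C\|d\|_2^2$. If $h,h'\in H_{ad,N}$, the same bounds hold for $s_N$ at the nodes.

(c) $\|Ds(h,\cdot\,;\Pi_Nh'-h')\|_\infty\le C\Delta^2$.

(d) If $h,h'\in H_{ad,N}$, then $s_N-s$ and $Ds_N-Ds$ are $O(\Delta^2)$ at the nodes. $\square$

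From here on, we use the state equations only through Lemma 3.3 and the smooth dependence of the state on $h$.

Let $a^j(x)$ and $b^j(x)$ denote $\partial_\eta G^j$ and $\nabla_sG^j$ evaluated at $(h(x),s(h,x),x)$. These functions of $x$ are uniformly bounded and uniformly Lipschitz continuous. Define

$$\Lambda^j(h,x;d)\triangleq\phi^j(h,x)+a^j(x)d(x)+b^j(x)\cdot Ds(h,x;d),\tag{3.5a}$$

$$Df(h;d)=\int_0^L\big[a^0d+b^0\cdot Ds(h,\cdot\,;d)\big]\,dx,\tag{3.5b}$$

and define $\Lambda_N^j$, $Df_N$ in the same way for $\mathbf P_N$. Taylor's formula and Lemma 3.3(b) give, for admissible $d$,

$$|\phi^j(h+d,x)-\Lambda^j(h,x;d)|\le C\big(\|d\|_2^2+d(x)^2\big).\tag{3.6}$$

The term $d(x)^2$ is absent if $G^j$ does not depend on $\eta$. The same bound holds for $\mathbf P_N$ at the nodes. By Lemmas 3.2(b) and 3.3(c),

$$Df(h;\Pi_Nh'-h')=O(\Delta^2),\qquad h,h'\in H_{ad}.\tag{3.7}$$

The following lemma shows that linearization nearly commutes with averaging. We suppress the index $j$.

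**Lemma 3.4.** Let $h,h'\in H_{ad}$, and consider either of two cases:

(I) $h''=\Pi_Nh'$, $\bar x=x_k$, and $\nu=\nu_k$;

(II) $h''=h'\in H_{ad,N}$, $\bar x$ lies in a cell, and $\nu$ is the probability measure on the two ends of that cell with barycenter $\bar x$.

Let $d=h'-h$ and $\hat d=h''-h$. Then

$$\int\Lambda(h,x;d)\,d\nu=\Lambda(h,\bar x;\hat d)+A\,\hat d(\bar x)+B\cdot Ds(h,\bar x;d)+O(\Delta^2),\tag{3.8a}$$

where $A\triangleq\int(a-a(\bar x))\,d\nu$ and $B\triangleq\int(b-b(\bar x))\,d\nu$ are $O(\Delta)$.

*Proof.* By Lemma 3.3(a), the $\nu$-averages of $s$ and $Ds$ differ from their values at $\bar x$ by $O(\Delta^2)$. Expanding $G$ about $(h(\bar x),s(h,\bar x),\bar x)$, we obtain

$$\int\phi\,d\nu=\phi(h,\bar x)+a(\bar x)\Big(\int h\,d\nu-h(\bar x)\Big)+O(\Delta^2).\tag{3.8b}$$

On the support of $\nu$ we have $d(x)=\hat d(\bar x)+O(\Delta)$ and $Ds(h,x;d)=Ds(h,\bar x;d)+O(\Delta)$. Hence

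$$\int a\,d\;d\nu=a(\bar x)\int d\;d\nu+A\hat d(\bar x)+O(\Delta^2),$$

$$\int b\cdot Ds(h,x;d)\,d\nu=(b(\bar x)+B)\cdot Ds(h,\bar x;d)+O(\Delta^2).$$

Add the three relations. Since $\int h'\,d\nu=h''(\bar x)$ in both cases, the coefficient of $a(\bar x)$ is $\hat d(\bar x)$. Finally, $Ds(h,\bar x;d)=Ds(h,\bar x;\hat d)+O(\Delta^2)$ by Lemma 3.3(c). $\square$

**Theorem 3.5. (Epiconvergence)** There is a constant $c_0$ such that

$$|f_N(h)-f(h)|\le c_0\Delta^2,\qquad|\psi_N(h)+\varepsilon_N-\psi(h)|\le c_0\Delta^2,\qquad h\in H_{ad,N},\tag{3.9a}$$

$$|f_N(\Pi_Nh)-f(h)|\le c_0\Delta^2,\qquad\psi_N(\Pi_Nh)+\varepsilon_N\le\psi(h)+c_0\Delta^2,\qquad h\in H_{ad}.\tag{3.9b}$$

If $\varepsilon_N\to0$ and $\varepsilon_N\ge c_0\Delta^2$ for large $N$, then the $\mathbf P_N$ epiconverge to $\mathbf P$.

*Proof.* For $h\in H_{ad,N}$, the functions $\phi^j(h,\cdot)$ are uniformly $C^{1,1}$ on the cells. They therefore differ from their piecewise affine interpolants by $O(\Delta^2)$, and (3.9a) follows from Lemma 3.3(d).

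For $h\in H_{ad}$, let $e=\Pi_Nh-h=O(\Delta)$. By (3.6) and (3.7), $f(\Pi_Nh)=f(h)+O(\Delta^2)$. By (3.6) and Lemma 3.4(I) with $h'=h$,

$$\phi^j(\Pi_Nh,x_k)=\Lambda^j(h,x_k;e)+O(\Delta^2)=\int\phi^j(h,x)\,d\nu_k+O(\Delta^2).\tag{3.9c}$$

Together with (3.9a) and Lemma 3.3(d), this gives (3.9b). Parts (a) and (b) of Definition 2.1 follow from (3.9b) and (3.9a), respectively. $\square$

We turn to the optimality functions. Fix $\omega>0$, and write $t_+=\max\{t,0\}$. For $j\ge1$, with $h$ suppressed on the left, let

$$u^j(x)\triangleq\psi(h)_+-\phi^j(h,x)\ge0,\qquad \Gamma^j(x;d)\triangleq\Lambda^j(h,x;d)-\psi(h)_+.\tag{3.10a}$$

Thus $\Gamma^j$ is affine in $d$, and $\Gamma^j(x;0)=-u^j(x)$. Define

$$\Phi(h,d)\triangleq\max\Big\{Df(h;d)-\omega\psi(h)_+,\ \max_{j\ge1,\ x}\Gamma^j(x;d)\Big\},\tag{3.10b}$$

$$\theta(h)\triangleq\min_d\big\{\Phi(h,d)+\tfrac12\|d\|_2^2\big\},\qquad\chi(h)\triangleq\min_d\Phi(h,d),\tag{3.10c}$$

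where the minima are over admissible $d$. The function $\theta$ is that of [7, (3.15)], with the term $r^j$, missing from [7, (3.14)], restored. The function $\chi$ is the corresponding *gap function*. Define $u_N^j,\Gamma_N^j,\Phi_N,\theta_N,\chi_N$ in the same way for $\mathbf P_N$, with $x$ restricted to the nodes.

Since $\Phi(h,\cdot)$ is convex and $\Phi(h,0)=0$, we have $\chi\le\theta\le0$, and the two functions have the same zeros. Both are continuous, because $\Phi(h,h'-h)$ is continuous on the compact set $H_{ad}\times H_{ad}$. If $h$ is feasible and $\Phi(h,d)<0$, then (3.6) shows that $h+\lambda d$ is feasible and has lower cost for small $\lambda>0$. Hence $\theta$ is an optimality function. By strong convexity, the minimizer $d$ defining $\theta(h)$ satisfies

$$\|d\|_2^2\le2|\theta(h)|,\qquad 2\theta(h)\le\Phi(h,d)\le\theta(h).\tag{3.11}$$

These statements also hold for $\mathbf P_N$, and all the functions involved are uniformly bounded.

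**Definition 3.6.** The $j$-th constraint is of *state type* if $G^j$ does not depend on $\eta$. It is *transversal* if $\partial_\eta G^j\ne0$ wherever $G^j\ge0$. The problem $\mathbf P$ is *regular* if each constraint is of state type or transversal. $\square$

Deflection constraints are of state type. The normal and shear stress constraints are given by $G^j=\pm6M/(b_0\eta^2)-r^j$ and $G^j=\pm3V/(2b_0\eta)-r^j$. They are transversal because $r^j>0$.

For a transversal constraint, $|\partial_\eta G^j|+(-G^j)_+$ has a positive minimum on a compact set containing all designs and states. In statements about regular problems, the constants may depend on this minimum. Since $(-G^j)_+\le u^j$ along a design and $d$ is bounded, we obtain

$$|d(x)|\le C\big(|a^j(x)d(x)|+u^j(x)\big)\le C\big(|\Gamma^j(x;d)|+u^j(x)+\|d\|_2\big),\tag{3.12}$$

where the second step uses Lemma 3.3(b). The same inequalities hold for $\mathbf P_N$ at the nodes.

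The next lemma transfers a direction from either problem to the other.

**Lemma 3.7.** Let $h\in H_{ad,N}$. Label the problems $\mathbf P$ and $\mathbf P_N$ by the subscripts $1$ and $2$, in either order. Let $d_1$ be admissible for problem 1, and set $t=\Phi_1(h,d_1)$. Then there is a direction $d_2$, admissible for problem 2, such that

$$\|d_2-d_1\|_\infty\le C\Delta,\qquad\|d_2\|_2^2\le\|d_1\|_2^2+C\Delta^2,\tag{3.13a}$$

$$Df_2(h;d_2)-\omega\psi_2(h)_+\le t+R,\qquad\Gamma_2^j(x;d_2)\le t+R+C\Delta|d_2(x)|,\tag{3.13b}$$

where $R=C(\Delta^2+\varepsilon_N+\Delta\|d_1\|_2)$. The last term in (3.13b) is absent for constraints of state type.

*Proof.* First let $d$ be admissible for $\mathbf P_N$. Lemma 3.3(d) and (3.9a) give

$$\psi_N(h)_+=\psi(h)_++O(\Delta^2+\varepsilon_N),\qquad\Gamma_N^j(x_k;d)=\Gamma^j(x_k;d)+O(\Delta^2+\varepsilon_N).\tag{3.14a}$$

In (3.5b), freeze $a^0$ and $b^0$ on each cell at their values at the left end. This changes the integrand by at most $C\Delta(|d(x)|+\|d\|_2)$, and the new integrand is uniformly $C^{1,1}$ on the cells. The integral and the trapezoidal sum of $|d|$ are both at most $C\|d\|_2$; see (A1.2). Therefore, by Lemma 3.3(d),

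$$|Df_N(h;d)-Df(h;d)|\le C(\Delta^2+\Delta\|d\|_2).\tag{3.14b}$$

If problem 1 is $\mathbf P_N$, take $d_2=d_1$. Then (3.13b) follows from (3.14a,b) and Lemmas 3.4(II) and 3.3(b).

If problem 1 is $\mathbf P$, let $h'=h+d_1$ and take $d_2=\Pi_Nh'-h$. Then (3.13a) follows from Lemma 3.2, with $w=d_1$ in part (b). The inequalities (3.13b) follow from (3.7), (3.14a,b), and Lemmas 3.4(I) and 3.3(b).

In both cases, $A=0$ in (3.8a) for a constraint of state type. $\square$

We can now state our main result.

**Theorem 3.8.** Suppose that Assumption 3.1 holds. For all $N$, all $\varepsilon_N\in[0,1]$, and all $h\in H_{ad,N}$, the following estimates hold.

(a) In general,

$$|\theta(h)-\theta_N(h)|\le C\big(\Delta^{3/2}+\Delta|\theta_N(h)|^{1/3}+\varepsilon_N\big).\tag{3.15a}$$

(b) If $\mathbf P$ is regular, then

$$|\theta(h)-\theta_N(h)|\le C\big(\Delta^2+\Delta|\theta_N(h)|^{1/2}+\varepsilon_N\big).\tag{3.15b}$$

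(c) If $\mathbf P$ is regular and the first derivatives of all the $\tilde\phi^j$ are of class $C^{1,1}$, then, with $C$ depending also on their $C^{1,1}$ bounds,

$$|\chi_N(h)|-C(\Delta^2+\varepsilon_N)\le|\chi(h)|\le C\big(|\chi_N(h)|+\Delta^2+\varepsilon_N\big).\tag{3.15c}$$

*Proof.* For (a) and (b), apply Lemma 3.7 to the minimizer $d_1$ defining $\theta_1=\theta_1(h)$.

(a) By (3.2) and (3.11), $\|d_1\|_\infty\le C|\theta_1|^{1/3}$. Hence (3.13a,b) give

$$\theta_2\le\theta_1+C\big(\Delta^2+\varepsilon_N+\Delta|\theta_1|^{1/3}\big).$$

This holds for both labelings, so (3.15a) follows from Lemma 2.4.

(b) Insert (3.12) into (3.13b), and use $|\Gamma_2^j|\le|\Gamma_2^j-t|+|t|$ and (3.11). For every constraint, we obtain

$$\Gamma_2^j(x;d_2)-t\le R'+C_1\Delta\big(|\Gamma_2^j(x;d_2)-t|+u_2^j(x)\big),$$

where $R'=C(\Delta^2+\varepsilon_N+\Delta|\theta_1|^{1/2})\ge R$. Let $\tau=2C_1\Delta$. We may assume that $\tau\le1$, since otherwise (3.15b) follows from boundedness. Then

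$$\Gamma^j_2(x;d_2)\le t+2R'+\tau u_2^j(x).$$

Shortening the direction removes the last term:

$$\Gamma_2^j(x;(1-\tau)d_2)=(1-\tau)\Gamma_2^j(x;d_2)-\tau u_2^j(x)\le(1-\tau)t+2R'.$$

The cost term of $\Phi_2(h,(1-\tau)d_2)$ satisfies the same bound. Since $\tau|t|\le C\Delta|\theta_1|^{1/2}$, it follows from (3.13a) that $\theta_2\le\theta_1+CR'$. Lemma 2.4 now gives (3.15b).

(c) If $d$ is admissible for $\mathbf P_N$, then the $\Lambda^j(h,\cdot\,;d)$ and the integrand in (3.5b) are now uniformly $C^{1,1}$ on the cells. Hence

$$Df_N(h;d)=Df(h;d)+O(\Delta^2),\qquad\Phi_N(h,d)=\Phi(h,d)+O(\Delta^2+\varepsilon_N).\tag{3.16a}$$

This proves the first inequality in (3.15c).

For the second, choose an admissible $d$ with $\Phi(h,d)=\chi(h)$. Set $\hat d=\Pi_N(h+d)-h$ and $e=\Pi_Nh-h$. Fix a constraint and a node $x_k$, and write $u_k=u(x_k)$ and $\bar u_k=\int u\,d\nu_k$. By (3.9c),

$$\Gamma(x_k;0)=-u_k,\qquad\Gamma(x_k;e)=-\bar u_k+O(\Delta^2).\tag{3.16b}$$

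Subtracting, and using Lemma 3.3(c), we get $|a(x_k)e(x_k)|\le u_k+\bar u_k+C\Delta^2$. For a transversal constraint, the first inequality in (3.12) then gives

$$|e(x_k)|\le C(u_k+\bar u_k+\Delta^2).$$

Now apply the expansion (3.8b) to $\partial_\eta G$ and $\nabla_sG$ in place of $G$. It shows that $|A|+|B|\le C(|e(x_k)|+\Delta^2)$ in Lemma 3.4(I), with the term $e(x_k)$ absent for a constraint of state type. In either case, (3.8a) yields

$$\Gamma(x_k;\hat d)\le\chi(h)+C_2(u_k+\bar u_k)+C\Delta^2.\tag{3.16c}$$

Let $\tau=1/(1+2C_2)$ and $d_*=\tau\hat d+\frac12(1-\tau)e$. This direction is a convex combination of $\hat d$, $e$ and $0$, so it is admissible for $\mathbf P_N$. Since $\frac12(1-\tau)=\tau C_2$, the terms $u_k$ and $\bar u_k$ cancel when we combine (3.16b,c). Thus $\Gamma(x_k;d_*)\le\tau\chi(h)+C\Delta^2$.

By (3.7), $Df(h;d_*)-\omega\psi(h)_+$ satisfies the same bound. Finally, (3.14a) and (3.16a) give $\chi_N(h)\le\tau\chi(h)+C(\Delta^2+\varepsilon_N)$, which completes the proof. $\square$

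**Corollary 3.9.** Suppose that $\varepsilon_N\to0$ and that $\varepsilon_N\ge c_0\Delta^2$ for large $N$. Then the $(\mathbf P_N,\theta_N)$ are weakly consistent approximations to $(\mathbf P,\theta)$. Moreover, $\theta_N(h_N)\to\theta(h)$ whenever $h_N\in H_{ad,N}$ and $h_N\to h$. If also $\varepsilon_N=O(\Delta^2)$, then the approximations have order $3/2$, and they have order $2$ if $\mathbf P$ is regular.

*Proof.* Combine Theorems 3.5 and 3.8 with the continuity of $\theta$. $\square$

If no bound for $c_0$ is available, one may take $\varepsilon_N=\Delta^2\log N$ for large $N$. This preserves the order $3/2$ and costs a factor $\log N$ in the second order estimates.

## 4. OPTIMAL DESIGN OF A FIXED BEAM

Denote the cantilever shear force and moment in (3.1b) by $V_c$ and $M_c$, and let $p(x)\triangleq(x,1)^T$. For a beam fixed at both ends, as in [7, Section 4],

$$M=M_c+p^Tz,\qquad V=V_c-z_1,\qquad y=\frac{12}{E_0b_0}\,II(M/h^3),\tag{4.1a}$$

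where $z\in\mathbb R^2$ is determined by $\int_0^LpM/h^3=0$. Equivalently,

$$\mathcal A(h)z=-\int_0^L\frac{pM_c}{h^3},\qquad\mathcal A(h)\triangleq\int_0^L\frac{pp^T}{h^3}.\tag{4.1b}$$

We obtain $s_N$, $z_N$ and $\mathcal A_N$ by taking $V_c$ and $M_c$ from (3.3a) and using the trapezoidal rule for all remaining integrals. The problems and the optimality functions are then defined as in Section 3.

**Lemma 4.1.** Lemma 3.3 holds for the fixed beam.

*Proof.* For $w\in\mathbb R^2$, we have $w^T\mathcal Aw\ge\beta^{-3}\int(p^Tw)^2\ge c|w|^2$. The same bound holds for $\mathcal A_N$, because the trapezoidal rule overestimates integrals of convex functions. Hence $z$ and $z_N$ are uniformly bounded.

Let a dot denote differentiation along $h+td$. Since $M_c$ is affine in $h$, differentiating $\int pM/h^3=0$ gives

$$\mathcal A\dot z=-\int_0^Lp\Big(\frac{\dot M_c}{h^3}-\frac{3Md}{h^4}\Big),\qquad\mathcal A\ddot z=-\int_0^Lp\Big(\frac{12Md^2}{h^5}-\frac{6\dot Md}{h^4}\Big).\tag{4.2}$$

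The same equations hold with trapezoidal sums. They give $|\dot z|\le C\|d\|_2$, then $\|\dot M\|_\infty\le C\|d\|_2$, and then $|\ddot z|\le C\|d\|_2^2$. By (A1.2), the same bounds hold for $z_N$.

For the direction $\Pi_Nh'-h'$, we have $\dot M_c=O(\Delta^2)$. Lemma 3.2(b) with $w=pM/h^4$ then gives $\dot z=O(\Delta^2)$.

For $h,h+d\in H_{ad,N}$, the integrands in (4.1b) and in the first equation of (4.2) are uniformly $C^{1,1}$ on the cells. Hence, in turn, $\mathcal A-\mathcal A_N$, $z-z_N$ and $\dot z-\dot z_N$ are $O(\Delta^2)$.

This proves all the assertions for $V$ and $M$. Those for $y$ follow from the argument in the Appendix. $\square$

**Theorem 4.2.** Under Assumption 3.1, Theorems 3.5 and 3.8 and Corollary 3.9 hold for the fixed beam.

*Proof.* The proofs in Section 3 apply, with Lemma 4.1 in place of Lemma 3.3. $\square$

## 5. A DIAGONALIZED OPTIMIZATION ALGORITHM

The following algorithm applies to both beams. It combines the method of centers of [12] with a refinement test of the kind used in [7, 10]. Let

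$$F_N(h,h')\triangleq\max\{f_N(h')-f_N(h)-\omega\psi_N(h)_+,\ \psi_N(h')-\psi_N(h)_+\}.$$

**Algorithm 5.1.**

*Data.* $N\ge1$ and $h\in H_{ad,N}$.

*Step 1.* Compute $\theta_N(h)$ and the corresponding minimizer $d$. This is a convex quadratic program.

*Step 2.* Find the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ such that

$$F_N(h,h+\lambda d)\le\tfrac12\lambda\theta_N(h).\tag{5.1}$$

*Step 3.* If $\lambda|\theta_N(h)|>\Delta^2$, replace $h$ by $h+\lambda d$. Otherwise, output $\hat h_N=h$, replace $h$ by $\Pi_{2N}h$, and replace $N$ by $2N$. Go to Step 1. $\square$

**Lemma 5.2.** Inequality (5.1) holds for $0\le\lambda\le c|\theta_N(h)|^{1/3}$. If $\mathbf P$ is regular, it holds for $0\le\lambda\le c$.

*Proof.* Let $\lambda\le1$. By (3.6), (3.11) and (A1.2), the cost term of $F_N$ is at most $(\lambda-C\lambda^2)\theta_N$. Each constraint term is at most

$$\lambda\Gamma-(1-\lambda)u+C\lambda^2\big(\|d\|_2^2+d(x_k)^2\big),\tag{5.2}$$

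where $\Gamma=\Gamma_N^j(x_k;d)\le\theta_N$ and $u=u_N^j(x_k)\ge0$. By (3.2) and (3.11), the expression (5.2) is at most $\lambda\theta_N+C\lambda^2|\theta_N|^{2/3}$. This proves the first assertion.

For the second, note that $\|d\|_2^2\le2|\Gamma|$. For a constraint of state type, $d(x_k)^2$ is absent from (5.2). For a transversal constraint, (3.12) and boundedness give $d(x_k)^2\le C(|\Gamma|+u)$. Hence (5.2) is at most $(\lambda-C\lambda^2)\Gamma-(1-\lambda-C\lambda^2)u$, which is at most $\frac12\lambda\theta_N$ for $\lambda\le c$. $\square$

**Theorem 5.3.** Suppose that Assumption 3.1 holds and that $\varepsilon_N=O(\Delta^2)$. Then Algorithm 5.1 executes Step 1 at most $CN^2$ times on mesh $N$, and

$$|\theta(\hat h_N)|\le C\Delta^{3/2}.$$

If $\mathbf P$ is regular, then $|\theta(\hat h_N)|\le C\Delta^2$. In either case, every accumulation point of the outputs is stationary.

*Proof.* Each accepted step satisfies $F_N<-\Delta^2/2$. While $\psi_N>0$, such a step reduces $\psi_N$ by at least $\Delta^2/2$. Once $\psi_N\le0$, the iterates remain feasible for $\mathbf P_N$, and each step reduces $f_N$ by at least $\Delta^2/2$. The uniform boundedness of $f_N$ and $\psi_N$ gives the count.

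At an output, $\lambda|\theta_N|\le\Delta^2$. By Lemma 5.2, $|\theta_N(\hat h_N)|\le C\Delta^{3/2}$ in general, and $|\theta_N(\hat h_N)|\le C\Delta^2$ in the regular case. The remaining assertions follow from Theorems 3.8 and 4.2 and the continuity of $\theta$. $\square$

Thus, from a fixed initial mesh, a design with $|\theta|\le\delta$ is obtained after $O(\delta^{-4/3})$ quadratic programs, with $N=O(\delta^{-2/3})$. For regular problems, these bounds improve to $O(\delta^{-1})$ and $N=O(\delta^{-1/2})$. As in [7], a zero of $\theta$ may be an infeasible stationary point of $\psi$.

## 6. LOWER BOUNDS

Throughout this section, we consider a cantilever beam with $L=1$, $\alpha=1$, $\beta=3$ and $\gamma=1$.

**Lemma 6.1.** Suppose that $f(h)=\int h$, $q=1$, and $\phi^1(h,\cdot)=h_*-h$, where $h_*\in H_{ad}$ and $h_*\le2$. Then $\theta(h)\le-c\|h-h_*\|_1$ for all $h\in H_{ad}$, with $c$ depending only on $\omega$.

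*Proof.* Let $e=h-h_*$, $E=\|e\|_1\le2$, and $\lambda=\min\{\omega/2,1/10\}$. The direction $d=\lambda(E/2-e)$ is admissible. Since $-e\le\psi(h)_+$, we have $\int e\ge E-2\psi(h)_+$. It follows that $\Phi(h,d)\le-\lambda E/2$. Also,

$$\tfrac12\|d\|_2^2\le\lambda^2(E^2/4+2E)\le\lambda E/4.$$

Hence $\theta(h)\le-\lambda E/4$. $\square$

**Example 6.2.** Let $K=0$, $m=1$, $f(h)=\int h$, $\tilde\phi^1=\frac52+M-\eta$, and $r^1=1$. This problem is regular, and Lemma 6.1 applies with $h_*=\frac32+\frac12(1-x)^2$.

The Euler scheme of [7] gives the nodal moments $\frac12(1-x)^2-\frac12\Delta(1-x)$. With relaxation $\varepsilon\in[0,\frac12]$, the interpolant $h_N$ of $h_*-\frac12\Delta(1-x)-\varepsilon$ is therefore a global minimizer of the approximating problem. Since $\int(h_*-h_N)=\varepsilon+\Delta/4-\Delta^2/12$, we obtain

$$|\theta(h_N)|\ge c(\varepsilon+\Delta).$$

Thus the order is at most $1/2$ for the choice $\varepsilon=\Delta^{1/2}$ of [7], and at most $1$ for any of these relaxations. $\square$

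Next we show that the order $2$ cannot be improved by changing the design space. The extreme point argument is classical in the theory of $n$-widths [9].

**Theorem 6.3.** For every $n$-dimensional subspace $X\subset C[0,1]$, $n\ge1$, there is a regular problem such that $|\chi(h)|\ge|\theta(h)|\ge cn^{-2}$ for all $h\in X\cap H_{ad}$. The bounds on its data, including those used in Theorem 3.8(b,c), are independent of $X$ and $n$.

*Proof.* Divide $[0,1]$ into $2n+2$ cells $Y_k=[k\delta,(k+1)\delta]$, where $\delta=1/(2n+2)$. Consider the vectors $\xi\in[-1,1]^{2n+2}$ such that $\sum_k\xi_k\int_{Y_k}w=0$ for $w=1$ and for all $w\in X$. They form a polytope defined by at most $n+1$ independent equations. An extreme point $\xi$ therefore has at least $n+1$ components equal to $\pm1$.

On $Y_k$, let $h_*=\frac32+\delta^2\xi_kt^2(1-t)^2$, where $t=x/\delta-k$. Then $h_*\in H_{ad}$, $h_*\le2$, and $h_*$ is bounded in $C^{1,1}$. For $h\in X$,

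$$\|h_*-h\|_1\ge\sum_k\xi_k\int_{Y_k}(h_*-h)=\frac{\delta^3}{30}\sum_k\xi_k^2\ge\frac{\delta^2}{60}.$$

Apply Lemma 6.1 with $\tilde\phi^0=\eta$, $\tilde\phi^1=3-\eta$ and $r^1=3-h_*$. $\square$

Finally, we consider the order $3/2$. Fix a finite set $\Xi\subset[0,1]$. A *sampling method* on the mesh $\Delta=1/N$ is a rule that assigns a design in $H_{ad}$ to each problem whose breakpoints are multiples of $\Delta$. It may use complete knowledge of all the data except $G^1$. It may use $G^1(\cdot,\cdot,x)$ only for $x$ arbitrarily close to the points $(k+t)\Delta$, with $k$ an integer and $t\in\Xi$. Any deterministic solver applied to $\mathbf P_N$ is such a method.

**Theorem 6.4.** There are $c>0$ and $N_0$, depending only on $\Xi$ and $\omega$, with the following property. For every $N\ge N_0$ and every sampling method, there is a problem satisfying Assumption 3.1 for which the returned design $h$ has

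$$|\theta(h)|\ge c\Delta^{3/2}.$$

The bounds on its data listed after Assumption 3.1 are independent of $N$ and of the method.

*Proof.* We construct a base problem. If the method does well on it, we perturb $G^1$ between the sample points. Throughout, $N$ is large.

*The base problem.* Let $\ell=\Delta\lfloor\sqrt N\rfloor$, so that $\Delta/4\le\ell^2\le\Delta$. Let $K=1$, $m=2+\operatorname{sign}(x-\ell)$, and $M_0=JJ(m-2)$. Define

$$Q(x)=\cosh\frac{x-\ell}{\sqrt\ell},\qquad g(x)=Q(0)+Q'(0)x,\qquad\rho(x)=(x-\ell)_+^2.$$

Then $\ell Q''=Q$. On $[0,2\ell]$ we have $1\le Q\le2$, $|Q'|\le2$, and $g\ge\frac12$. Take $q=2$, $r^j=1$, and

$$G^0=g(x)(\eta-2)+\tfrac12(\eta-2)^2,\qquad G^1=M_0(x)-M-\ell(\eta-2)-\rho(x),\qquad G^2=V-1+\ell.$$

These data are uniformly bounded in $C^{1,1}$. Write $e=h-2$, $U=H_{ad}-2$, and $Tv=JJv-\ell v$. Then

$$\phi^1=Te-\rho,\qquad\phi^2=-Je-|x-\ell|,$$

and $h=2$ is feasible.

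For continuous $v$, let $W=JJv$. Integration by parts shows that both sides of

$$\int_0^1gv=-\frac1\ell\int_0^\ell Q\,Tv+Jv(\ell)\tag{6.1}$$

are equal to $Q'(0)W(0)-Q(0)W'(0)$. In particular, $-\int ge\le3\psi(h)_+$.

*Two directions.* Fix a smooth function $\zeta$ equal to $1$ on $[0,\frac12]$ and to $0$ near $1$. Let $v_1=-((1+x)\zeta)''$.

Let $\tilde v$ be the continuous function that equals $\ell Q$ on $[0,2\ell]$, is affine on $[2\ell,3\ell]$, and vanishes on $[3\ell,1]$. Let $W_0$ solve $W_0''=\tilde v$, with $W_0=\ell^2Q$ on $[0,2\ell]$. Then $|W_0|+|W_0'|\le C\ell^2$. Set $v_0=(\zeta W_0)''$.

We have $JJv_1=-(1+x)\zeta$ and $JJv_0=\zeta W_0$. Thus $Tv_1\le-1$ on $[0,\frac12]$, while $\rho\ge\frac1{16}$ on $[\frac12,1]$. Similarly, $Tv_0=0$ on $[0,2\ell]$, while $Tv_0\le C\ell^2$ and $\rho\ge\ell^2$ on $[2\ell,1]$. Hence there is an absolute constant $A\ge1$ such that $v_0,v_1\in AU$ and

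$$Tv_1\le-1+A\rho,\qquad Jv_1(\ell)=1,\qquad\int gv_1\le A,\tag{6.2a}$$

$$Tv_0\le A\rho,\qquad Jv_0(\ell)=0,\qquad\int gv_0=0,\qquad\|v_0\|_2^2\le A\ell^3.\tag{6.2b}$$

Here $\int gv_0=0$ follows from (6.1). On $[0,\ell]$ we also have $v_1=0$ and $v_0\ge\ell$.

*A general estimate.* Let $h$ be the design returned for the base problem. Set $E=\|e\|_2^2\le1$ and $\lambda=\min\{\omega/3,1/(16A)\}$. For $v\in\lambda U$, the direction $d=v-\lambda e$ is admissible. Using $(1-\lambda)\phi^j\le\psi_+$, $|v|\le\lambda$, and $-\int ge\le3\psi_+$, we find

$$Df(h;d)-\omega\psi_+\le\int gv+E^{1/2}\|v\|_2-\lambda E,\qquad\Gamma^1\le Tv-\lambda\rho,\qquad\Gamma^2\le-Jv(\ell).\tag{6.3}$$

Also, $\frac12\|d\|_2^2\le\|v\|_2^2+\lambda^2E$. Let $\kappa>0$ be a small constant, to be chosen below.

*Case 1: $E\ge\kappa^4\ell^3$.* Take $\sigma=\lambda E/(4A)$ and $v=\sigma v_1\in\lambda U$. By (6.2a), all three bounds in (6.3) are at most $-\sigma$. Moreover, $\frac12\|d\|_2^2\le2\lambda^2E\le\sigma/2$. Thus $\theta(h)\le-\sigma/2\le-c\ell^3$ for the base problem itself.

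*Case 2: $E<\kappa^4\ell^3$.* The argument for (3.2) gives $\|e\|_\infty\le2E^{1/3}\le2\kappa^{4/3}\ell$.

Choose a smooth, nonzero, 1-periodic function $B$, with $0\le B\le1$, that vanishes near $\Xi\cup\{0,1\}$. For $x$ in each cell $[k\Delta,(k+1)\Delta]\subset[0,\ell]$, add to $G^1$ the function

$$-\Delta^2B(Nx)\sin\frac{\eta-h(k\Delta)}{\Delta}.\tag{6.4}$$

This perturbation is uniformly bounded in $C^{1,1}$ and vanishes near the sample points. The method therefore returns the same $h$. The perturbed problem is feasible, since by (6.2a) the design $2+\Delta^2v_1$ has $\phi^1\le-\Delta^2$ and $\phi^2\le-\Delta^2$ in the base problem.

The perturbation changes $\phi^1$ and $\psi_+$ by at most $\Delta^2$. Since $|h(x)-h(k\Delta)|\le\Delta$ on the cell and $\cos1>\frac12$, it lowers $a^1(x)$ by at least $\frac12\Delta B(Nx)$ on $[0,\ell]$.

Let $w=\frac14\Delta B(Nx)$ on $[0,\ell]$, and $w=0$ elsewhere. With $c_B=\frac18\int_0^1B$, we have

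$$\int gw\ge c_B\ell^3,\qquad -Tw\le\ell w,\qquad Jw(\ell)=0.$$

Take $\sigma=\kappa c_B\ell^3/(2A)$ and $v=\kappa(v_0-w)+\sigma v_1$. For small $\kappa$, we have $v\in\lambda U$, $(\kappa+\sigma)A\le\lambda$, and $\|v\|_2\le C\kappa\ell^{3/2}$. By (6.2a,b),

$$\int gv\le-\sigma,\qquad Tv-\lambda\rho\le-\sigma+\kappa\ell w,\qquad Jv(\ell)=\sigma.$$

On $[0,\ell]$, for small $\kappa$,

$$d\ge\kappa\ell-\kappa\Delta/4-2\kappa^{4/3}\ell\ge\kappa\ell/2.$$

The change in $a^1$ therefore lowers $\Gamma^1$ by at least $\kappa\ell w$, which cancels the term $\kappa\ell w$ above. By (6.3), the perturbed problem satisfies

$$\theta(h)\le-\frac{\kappa c_B\ell^3}{2A}+C\kappa^2\ell^3+(2+\omega)\Delta^2.$$

Choose $\kappa$ small, independently of $N$. Since $\Delta^2\le16\ell^4$, we obtain $\theta(h)\le-c\ell^3$ for large $N$.

In both cases, $\ell^3\ge\Delta^{3/2}/8$ completes the proof. $\square$

The problems in Theorem 6.4 depend on $N$, and in them $\partial_\eta G^1=O(\sqrt\Delta)$. Thus they are not uniformly transversal, and there is no conflict with Theorem 3.8(b).

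## 7. CONCLUSION

Under the assumptions of [7], cantilever and fixed beam design problems admit weakly consistent approximations of order $3/2$. For regular problems, which include those with stress and deflection constraints, the order is $2$. Neither exponent can be raised within the classes of methods in Section 6.

Two limitations should be kept in mind. First, our estimates concern the residual of the optimality condition. Bounds on the distance to a stationary design would need further hypotheses. Second, the lower bounds are worst-case statements over bounded sets of data. We have not shown that a single fixed problem attains the order $3/2$, nor have we ruled out higher orders on meshes adapted to the problem.

## A1 - APPENDIX: PROOFS OF LEMMAS 3.2 AND 3.3

*Proof of Lemma 3.2.* (a) Averaging preserves the bounds $\alpha$ and $\beta$. Consider adjacent nodes at distance $\delta$. If neither is a breakpoint, or if both are, their measures are translates of each other by $\delta$. The two averages then differ by at most $\gamma\delta$.

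If only one of the nodes, $x_k$, is a breakpoint, then the measure $\nu$ of the other lies on one side of $x_k$, with barycenter at distance $\delta$. Hence

$$\Big|\int h\,d\nu-h(x_k)\Big|\le\gamma\int|x-x_k|\,d\nu=\gamma\delta.$$

Thus $\Pi_Nh\in H_{ad,N}$. Finally, $\Pi_Nh(x)$ is an average of values of $h$ at points within $2\Delta$ of $x$, which gives the uniform bound.

(b) After an integration by parts, it suffices to consider $w=1$. Fix $x\in[x_k,x_{k+1}]$. Since $\Pi_N$ reproduces constants, we may subtract a constant and assume that $h(x)=0$. Then $h$ and $\Pi_Nh$ are $O(\Delta)$ on this cell, so

$$\int_0^x(\Pi_Nh-h)=\sum_{i\le k}\Big[\Pi_Nh(x_i)\int P_i-\int hP_i\Big]+O(\Delta^2).$$

The bracket vanishes unless $x_i$ is a breakpoint, in which case it is at most $\gamma\Delta^2$ in absolute value. The number of breakpoints is fixed. $\square$

*Proof of Lemma 3.3.* Let dots denote derivatives along $h+td$, and let $\varkappa=M/h^3$. Then $\dot V=-KJd$, $\dot M=J\dot V$, and $\ddot V=\ddot M=0$. Further,

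$$\dot\varkappa=\frac{\dot M}{h^3}-\frac{3Md}{h^4},\qquad\ddot\varkappa=\frac{\ddot M}{h^3}-\frac{6\dot Md}{h^4}+\frac{12Md^2}{h^5}.\tag{A1.1}$$

We retain $\ddot M$ for use in Section 4. The derivatives of $y$ are obtained by applying $\frac{12}{E_0b_0}II$ to (A1.1). The same formulas hold for $s_N$, with $I_N$ and $J_N$.

(a) The functions $m-Kh$ and $d$ are uniformly bounded and Lipschitz continuous on the segments, and $\varkappa$, $\dot\varkappa$ are uniformly bounded. Integrating gives the assertion.

(b) We have $\|\dot V\|_\infty+\|\dot M\|_\infty+\|\dot\varkappa\|_1\le C\|d\|_2$ and $\|\ddot\varkappa\|_1\le C\|d\|_2^2$, uniformly for $0\le t\le1$. Taylor's formula gives the bounds for $s$.

If $d$ is affine on a cell of length $\delta$, with end values $d_0,d_1$, then the integral of $d^2$ over the cell is $\delta(d_0^2+d_0d_1+d_1^2)/3\ge\delta(d_0^2+d_1^2)/6$. Hence, for piecewise affine $d$,

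$$(I_Nd^2)(L)\le3\|d\|_2^2,\qquad(I_N|d|)(L)\le\sqrt{3L}\,\|d\|_2.\tag{A1.2}$$

Since the trapezoidal weights are positive, the same argument applies to $s_N$.

(c) For the direction $d=\Pi_Nh'-h'$, Lemma 3.2(b) gives $\dot V=O(\Delta^2)$, and hence $\dot M=O(\Delta^2)$. The same lemma with $w=M/h^4$ gives $I\dot\varkappa=O(\Delta^2)$. Hence $\dot y=O(\Delta^2)$.

(d) The trapezoidal rule is exact for $h$ and $d$, so $V_N=V$ and $\dot V_N=\dot V$ at the nodes. The remaining integrands are $V$, $\varkappa$, $I\varkappa$, $\dot V$, $\dot\varkappa$ and $I\dot\varkappa$. All are uniformly $C^{1,1}$ on the cells, so each quadrature introduces an error $O(\Delta^2)$. The operators $I_N$ and $J_N$ have norm at most $L$ in the maximum norm, so these errors remain $O(\Delta^2)$ as they propagate. $\square$
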